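\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Why Is Effective Learning (Natural) Gradient Descent?\\ A Proof with Two Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Shoji, Suzuki and Kozachkov that a learning rule which lowers a loss is natural gradient descent in some metric. The proof includes the canonical form of these metrics, their least condition number, and the sharp bounds on their extreme eigenvalues.

The main step is to find two vectors that have equal length in every valid metric. Comparing their Euclidean lengths bounds the condition number in one line. The same two vectors are eigenvectors of a metric that attains the bound. Beyond basic matrix algebra, the theorem needs only Rayleigh's principle and Gram--Schmidt. The discrete-time and stochastic versions follow from a scalar inequality.
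\end{abstract}

\section{Introduction}
A learning rule in a brain or a machine can improve performance without following the gradient of a loss. Shoji, Suzuki and Kozachkov \cite{SSK} showed that, under mild conditions, such a rule does follow the gradient once lengths are measured in a suitable metric. They described all of these metrics and determined how close to Euclidean the best one is.

Their proof of optimality first computes the spectrum of a family of metrics and optimizes over that family. It then reduces an arbitrary metric to this case by perturbation theory. We show that none of these steps is needed for optimality. Let $g$ be the update, and let $w$ be tangent to the level set of the loss. Every valid metric makes $g$ perpendicular to $w$, and therefore gives $g+w$ and $g-w$ the same length. For the right $w$, these two vectors both diagonalize the best metric and show that no other metric is better (Figure~\ref{fig:two}).

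\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.6,>=stealth]
\draw[blue!70!black,thick,rotate=30] (0,0) ellipse (1.732 and 1);
\draw[gray,dashed,domain=0:360,samples=120,variable=\t]
  plot ({0.57735*cos(\t)+2*sin(\t)},{cos(\t)});
\draw[dotted] (-0.5,0.866)--(1.5,0.866);
\draw[->] (0,0)--(0,1.5) node[above] {$y$};
\draw[->] (0,0)--(1,0) node[below] {$w$};
\draw[->] (0,0)--(0.5,0.866) node[below right] {$g$};
\draw[->,very thick] (0,0)--(1.5,0.866) node[above right] {$g+w$};
\draw[->,very thick] (0,0)--(-0.5,0.866) node[above left] {$g-w$};
\end{tikzpicture}
\caption{\small The update $g$, the negative gradient $y$, and a vector $w\perp y$ as long as $g$. In any valid metric, $g+w$ and $g-w$ lie on one sphere about the origin (dashed). In the optimal metric they are its principal semi-axes (solid).}
\label{fig:two}
\end{figure}

\paragraph{Formal Setting}
The setting is that of \cite{SSK}. Parameters $\theta\in\R^D$ evolve by
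\[
\dot\theta=g(\theta,t)\qquad\text{or}\qquad \theta_{t+1}=\theta_t+\eta\,g(\theta_t,t),\quad \eta>0,
\]
and $y=-\nabla\cL(\theta)$ is the negative gradient of a differentiable loss. A higher-order rule takes this form once its velocities are included in $\theta$. We take $D\ge2$, since in one dimension the metric is just the number $y/g$.

\paragraph{Effective Learning Rules}
A rule is \emph{effective} if, for some window $m>0$, the loss along a trajectory satisfies $\cL(t+m)<\cL(t)$ for all $t$. The moving average $\frac1m\int_t^{t+m}\cL(\tau)\,d\tau$ then has derivative $(\cL(t+m)-\cL(t))/m<0$. In discrete time, the same quotient is the increment of $\frac1m\sum_{\tau=t}^{t+m-1}\cL(\tau)$. As in \cite{SSK}, we pass to this average when necessary and regard it as a differentiable function of the state, which may include the time. From now on, therefore, $\dot\cL<0$ in continuous time, and $\cL$ drops at every step in discrete time.

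\paragraph{(Natural) Gradient Descent}
A \emph{metric} is a symmetric positive definite matrix $M$. The update is natural gradient descent \cite{Amari} for $M$ if $g=-M^{-1}\nabla\cL$, that is, if $Mg=y$. We then call $M$ \emph{valid}. Its condition number is $\kappa(M)=\lmax(M)/\lmin(M)$. We will use Rayleigh's principle \cite{HJ}: for symmetric $M$ and $x\neq0$,
\begin{equation}\label{eq:rayleigh}
\lmin(M)\,\|x\|^2\ \le\ x^\top Mx\ \le\ \lmax(M)\,\|x\|^2,
\end{equation}
with equality on either side only if $x$ is an eigenvector for that eigenvalue.

\section{Main Results}
\subsection{Continuous-Time Learning Rules}
By the chain rule, $\dot\cL<0$ means $y^\top g>0$. For such a pair, let $\psi\in[0,\pi/2)$ be the angle between $g$ and $y$, and put
\[
s=\sin\psi,\qquad
\beta=\frac{y^\top y}{y^\top g}=\frac{\|y\|}{\|g\|\cos\psi},\qquad
M_\alpha=\frac{yy^\top}{y^\top g}+\alpha\Big(I-\frac{gg^\top}{g^\top g}\Big)\quad(\alpha>0).
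\]
The following theorem collects the main results of \cite[Section~2.1 and Appendix~A]{SSK}. Applied at each time, it writes an effective flow as natural gradient descent.

\begin{theorem}\label{thm:main}
Let $g,y\in\R^D$ with $g\ne0$. A valid metric exists if and only if $y^\top g>0$. In that case the following hold.
\begin{enumerate}
\item[(a)] The valid metrics are exactly the matrices
\begin{equation}\label{eq:canonical}
\frac{yy^\top}{y^\top g}+\sum_{i=1}^{D-1}u_iu_i^\top,\qquad u_1,\dots,u_{D-1}\text{ a basis of }g^\perp.
\end{equation}
\item[(b)] Each $M_\alpha$ is valid. Its spectrum consists of $D-2$ copies of $\alpha$ and the extreme eigenvalues
\[
\lambda_\pm=\tfrac12\Big(\alpha+\beta\pm\sqrt{(\alpha+\beta)^2-4\alpha\beta\cos^2\psi}\,\Big).
\]
\item[(c)] The least condition number of a valid metric is $(1+s)/(1-s)$. It is attained by $M_\beta$, whose extreme eigenvalues are $\beta(1\pm s)$.
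\item[(d)] Over all valid metrics, $\sup\lmin=\beta\cos^2\psi$ and $\inf\lmax=\beta$. The metrics $M_\alpha$ approach these values as $\alpha\to\infty$ and $\alpha\to0$, respectively. If $\psi>0$, neither value is attained.
\end{enumerate}
\end{theorem}

The condition is necessary because $y^\top g=g^\top Mg$. Assume now that it holds. Dividing both $g$ and $y$ by $\|g\|$ changes nothing in the statement, so let $\|g\|=1$.

If $\psi=0$, then $y=\beta g$, so every valid metric has the eigenvalue $\beta$, and $M_\alpha$ acts as $\beta$ on $g$ and as $\alpha$ on $g^\perp$. Existence and (b)--(d) are then immediate. We may thus assume $0<s<1$, except in the proof of (a), which works for every $\psi$.

\paragraph{The Two Vectors}
The orthogonal projection of $g$ onto the line through $y$ is $y/\beta$, and the remainder has length $s$. Write this remainder as $sw$. Then
\begin{equation}\label{eq:w}
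y=\beta(g-sw),\qquad \|w\|=1,\qquad w^\top y=0,\qquad w^\top g=s.
\end{equation}
Let $\Pi$ be the plane spanned by $g$ and $w$. By its definition, $M_\alpha$ acts as $\alpha$ on $\Pi^\perp$, and
\begin{equation}\label{eq:action}
M_\alpha\,g=y=\beta(g-sw),\qquad M_\alpha\,w=\alpha(w-sg).
\end{equation}
Take $\alpha=\beta$, then add and subtract:
\begin{equation}\label{eq:eigen}
M_\beta\,(g\pm w)=\beta(1\mp s)\,(g\pm w).
\end{equation}
So the symmetric matrix $M_\beta$ has the positive eigenvalues $\beta(1\mp s)$ on $\Pi$ and $\beta$ on $\Pi^\perp$. It is therefore a valid metric, with condition number $(1+s)/(1-s)$.

Now let $M$ be \emph{any} valid metric. Since $w^\top Mg=w^\top y=0$ and $\|g\pm w\|^2=2(1\pm s)$, Rayleigh's principle gives
\begin{equation}\label{eq:key}
2(1+s)\,\lmin(M)\ \le\ (g+w)^\top M(g+w)\ =\ (g-w)^\top M(g-w)\ \le\ 2(1-s)\,\lmax(M).
\end{equation}
Hence $\kappa(M)\ge(1+s)/(1-s)$. This proves both existence and (c). \qed

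\paragraph{Canonical Form of the Metric}
Let $M$ be valid. The vector $e_0=g/\sqrt{y^\top g}$ has unit length for the inner product $x^\top Mx'$. Extend it to a basis $e_0,\dots,e_{D-1}$ orthonormal for this inner product, and set $u_i=Me_i$, so that $u_i^\top e_j=\delta_{ij}$. Then
\[
M=\sum_{i=0}^{D-1}u_iu_i^\top,
\]
because both sides send each $e_j$ to $u_j$. Here $u_0=y/\sqrt{y^\top g}$, and the other $u_i$ are independent and orthogonal to $g$. This is \eqref{eq:canonical}. Conversely, the matrix \eqref{eq:canonical} sends $g$ to $y$. It is positive definite because $y\notin g^\perp$, so that $y,u_1,\dots,u_{D-1}$ span $\R^D$. This proves (a). \qed

\paragraph{One-Parameter Family of Metrics}
By \eqref{eq:action}, the characteristic polynomial of $M_\alpha$ on $\Pi$ is
\[
(\lambda-\alpha)(\lambda-\beta)-\alpha\beta s^2=\lambda^2-(\alpha+\beta)\lambda+\alpha\beta\cos^2\psi.
\]
Its roots are $\lambda_\pm$. They lie on either side of $\alpha$, where the polynomial is negative. They are positive because their sum and product are. This proves (b). \qed

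\paragraph{Optimal Extreme Eigenvalues}
Let $M$ be valid. Since $\psi>0$, the vector $g$ is not an eigenvector of $M$, and so
\[
\lmin(M)<g^\top Mg=y^\top g=\beta\cos^2\psi.
\]
Also $\lmax(M)>\beta$, because \eqref{eq:w} and $w^\top Mg=0$ give
\[
y^\top My=\beta^2\big(g^\top Mg+s^2\,w^\top Mw\big)>\beta^2\,y^\top g=\beta\,\|y\|^2.
\]
For $M_\alpha$, the sum and product of the roots give
\[
\lambda_+<\alpha+\beta,\qquad
\lambda_-=\frac{\alpha\beta\cos^2\psi}{\lambda_+}>\frac{\alpha}{\alpha+\beta}\,\beta\cos^2\psi.
\]
Letting $\alpha\to0$ in the first bound and $\alpha\to\infty$ in the second proves (d), and completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Time-Varying Loss}
For a loss $\cL(\theta,t)$, append the time to the state, as in \cite{SSK}. The update becomes $(g,1)$ and the negative gradient becomes $(y,-\partial_t\cL)$. Their inner product is $-\dot\cL>0$, so Theorem~\ref{thm:main} applies in $\R^{D+1}$.

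\subsection{Discrete-Time Learning Rules}
Fix a step $\theta_{t+1}=\theta_t+\eta g$, with $g$ no longer normalized. Write $y=-\nabla\cL(\theta_t)$, and let $\Delta=\cL(\theta_t)-\cL(\theta_{t+1})$ be the decrease in the loss.

\paragraph{Discrete-Time Metric}
A discrete gradient \cite{MQR} is a continuous map $\bar\nabla\cL$ satisfying $p^\top\bar\nabla\cL(x,x+p)=\cL(x+p)-\cL(x)$ and $\bar\nabla\cL(x,x)=\nabla\cL(x)$. For $\bar y=-\bar\nabla\cL(\theta_t,\theta_{t+1})$, the first identity reads $\eta\,\bar y^\top g=\Delta$. Whenever $\Delta>0$, Theorem~\ref{thm:main} thus applies to $(g,\bar y)$ and yields a metric $\bar M$ with
\[
\theta_{t+1}=\theta_t-\eta\,\bar M^{-1}\bar\nabla\cL(\theta_t,\theta_{t+1}).
\]

\paragraph{Small Learning Rate Regime}
To use the true gradient, we only need the sign of $y^\top g$. Let $\cL$ be twice continuously differentiable. Taylor's theorem gives $\Delta=\eta\,y^\top g-\eta^2g^\top Hg$, where $H$ is half the Hessian at some point of the step. If $H\succeq-hI$ with $h\ge0$, then
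\begin{equation}\label{eq:taylor}
\eta\,y^\top g\ \ge\ \Delta-h\eta^2\|g\|^2.
\end{equation}
So all of Theorem~\ref{thm:main} applies to $(g,y)$ as soon as
\begin{equation}\label{eq:threshold}
\Delta>h\eta^2\|g\|^2.
\end{equation}
For a convex loss we can take $h=0$, and any decrease suffices. The metrics $M_\alpha$ do not involve $\eta$, so they also serve for the limiting flow as $\eta\to0$.

Condition \eqref{eq:threshold} is exactly the learning rate condition of \cite{SSK}. Indeed, $\bar y=y-\eta Hg$ satisfies $\eta\,\bar y^\top g=\Delta$, so \eqref{eq:threshold} says $\eta h<\|\bar y\|\cos\bar\psi/\|g\|$, where $\bar\psi$ is the angle between $g$ and $\bar y$. We also recover the particular metric used there. Part (d) supplies a metric $\bar M$ with $\bar Mg=\bar y$ and $\lmin(\bar M)>\eta h$, and then $\bar M+\eta H$ is valid for $(g,y)$.

\paragraph{Stochastic Learning Rules}
Let $g$ be random, and write $\langle\cdot\rangle$ for the mean given $\theta_t$. Suppose that $\Delta$ and $\|g\|^2$ are integrable and that one $h$ serves for all outcomes. Averaging \eqref{eq:taylor} shows that $y^\top\langle g\rangle>0$ whenever $\langle\Delta\rangle>h\eta^2\langle\|g\|^2\rangle$. Theorem~\ref{thm:main} then gives a metric with
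\[
\langle g\rangle=-M^{-1}\nabla\cL(\theta_t).
\]
For $\langle g\rangle\neq0$, the condition $y^\top\langle g\rangle>0$ is also necessary, so the theorem covers every case in which any construction can succeed.

To interpret this for small $\eta$, suppose that the law of $g$ does not depend on $\eta$, and that either $g$ or the Hessian is bounded. Then $\langle\Delta\rangle=\eta\,y^\top\langle g\rangle+O(\eta^2)$. A nonzero mean update is therefore natural gradient descent exactly when the mean loss decreases to first order in $\eta$. The informal small-$\eta$ claim in \cite{SSK} has to be read with this proviso. For example, take $\cL(a,b)=a-b^2$ at the origin and $g=(0,1)$. Then $\Delta=\eta^2>0$ for every $\eta$, but $y^\top g=0$ and no valid metric exists. Here $h=1$, so the example also shows that \eqref{eq:threshold} must be strict.

\section{Applications}
\paragraph{Linear Time-Invariant Dynamics}
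Let $J$ be the quarter turn of the plane, and consider the spiral $\dot\theta=-\theta+\omega J\theta$ with $\omega>0$ and $\cL=\frac12\|\theta\|^2$. Here $y=-\theta$, so the update is already split into parts along and across $y$. At every $\theta\ne0$ we read off $\beta=1$ and $s=\omega/\sqrt{1+\omega^2}$. The optimal metric has constant eigenvalues $1\pm s$ and condition number $(\omega+\sqrt{1+\omega^2})^2$.

\section{Discussion}
\paragraph{Contributions and Related Work}
The contribution of this paper is the proof. Theorem~\ref{thm:main}, the averaging of the loss, and the use of Taylor's theorem and discrete gradients in this setting come from \cite{SSK}. Existence of a metric goes back at least to McLachlan, Quispel and Robidoux \cite{MQR}; see also B\'arta, Chill and Fa\v{s}angov\'a \cite{BCF}. The matrix $M_\alpha$ is the BFGS update of $\alpha I$, and optimal conditioning of such updates is a classical subject \cite{OS,Wolkowicz}.

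The minimum in (c) appears before \cite{SSK} in work of Uschmajew and Vandereycken \cite[Lemma~3.1 and Theorem~3.6]{UV}. They attain it with a rank-one update and deduce minimality from sharp convergence rates of descent methods, remarking that a $2\times2$ calculation would also work. The lower bound by itself is a form of the inequalities of Kantorovich and Wielandt \cite{HJ}.

The device in \eqref{eq:key} also has precedents. Forsythe and Straus \cite{FS} certify optimal diagonal scalings using two extreme eigenvectors that no admissible scaling can tell apart. Lin and Sinnamon \cite{LS} use the sum and difference of two unit vectors to describe equality in the generalized Wielandt inequality, although they prove the inequality itself by simultaneous diagonalization and calculus. Our step is to build such a pair directly from $g$ and $y$, so that one decomposition, \eqref{eq:w}, gives the metric, its spectrum and its optimality.

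Compared with \cite{SSK}, equations \eqref{eq:action}--\eqref{eq:key} replace the quadratic equation for the eigenvectors, the minimization over the family, two lemmas on quadratic forms, and the perturbation argument. That argument presupposes that a minimizer exists and that its extreme eigenvalues vary differentiably. Ours needs neither assumption, and does not use the canonical form. In discrete time, the scalar inequality \eqref{eq:taylor} replaces two separate corrections of the metric.

The shortest other routes to the lower bound that we know are the following, with $a=\lmin(M)$ and $b=\lmax(M)$. One evaluates $(M-aI)(bI-M)\succeq0$ at $g$, applies the arithmetic--geometric mean inequality, and solves for $b/a$, in the manner of \cite{DM}. The other bounds $\sin\psi$ by the operator norm of $I-2M/(a+b)$, as in Gustafson's theory of operator angles \cite{GR}. Both are brief. However, each needs a spectral estimate for an auxiliary matrix, and each leaves the optimal metric to a separate calculation. Inequality \eqref{eq:key} only evaluates the quadratic form of $M$ at two vectors that the existence proof has already supplied.

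\paragraph{Limitations \& Future Work}
Like the theorem of \cite{SSK}, ours is pointwise. The metric $M_\beta$ is as smooth as $g$ and $y$ wherever $y^\top g>0$. Extending a metric smoothly across critical points requires further conditions, studied by Brooks and Maas \cite{BM}. We do not address the conjecture of \cite{SSK} on arbitrary improving sequences of updates.

\appendix
\section{Optimal Metrics}
The equality case of \eqref{eq:key} identifies every optimal metric; compare the equality conditions in \cite{LS}. This is not needed for Theorem~\ref{thm:main}.

\begin{prop}
Let $0<\psi<\pi/2$. A valid metric $M$ has the least condition number if and only if it agrees with $M_\beta$ on $\Pi=\operatorname{span}(g,y)$ and its eigenvalues on $\Pi^\perp$ lie in $[\beta(1-s),\beta(1+s)]$.
\end{prop}
\begin{proof}
Sufficiency follows from \eqref{eq:eigen}. If $M$ is optimal, both inequalities in \eqref{eq:key} are equalities. By the equality case of \eqref{eq:rayleigh}, $g+w$ and $g-w$ are then eigenvectors for $\lmin(M)$ and $\lmax(M)$. Hence
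\[
2y=2Mg=\lmin(M)\,(g+w)+\lmax(M)\,(g-w).
\]
Since $g\pm w$ are independent, this equation determines both eigenvalues, so they are those of $M_\beta$. Thus $M=M_\beta$ on $\Pi$. By symmetry $M$ preserves $\Pi^\perp$, and its eigenvalues there lie between the two extreme ones.
\end{proof}

\end{document}
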